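\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\bR}{\mathbf{R}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sfs}{\mathsf{s}}
\newcommand{\sft}{\mathsf{t}}
\newcommand{\step}[1]{\smallskip\noindent{\bf #1$^o$.}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\sparse}{sparse}

\title{Stochastic Mirror Descent without Forgetting:\\ Regression on Sub-Gaussian Linear Time Series}
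\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for Stochastic Mirror Descent (SMD) on dependent data usually multiply the initial error by the time the data need to forget their past. For regressors made of $n$ lags of a time series this time is typically of order $n$ or more, which cancels the advantage of SMD in high dimension. We show that forgetting is not needed in least squares regression over a compact convex set when the regressors form a centered, covariance-stationary linear process with independent sub-Gaussian innovations. Under martingale noise, and in any proximal setup of quadratic growth, unmodified SMD obeys the accuracy bound known for independent data once its stepsize is below a threshold governed by a spectral constant of the regressors. In the $\ell_1$ setup this constant is controlled, up to a factor $\ln n$, by the spectral densities of the individual regressors, whatever the dependence between them. For example, multistage SMD recovers a $\chi$-sparse filter of length $n$ from noiseless responses to random signs in $\chi$ steps, up to factors polylogarithmic in $n$ and in the accuracy, where bounds based on forgetting require order $n\chi$. In the Euclidean and $\ell_1$ setups the dependence on the spectral constant is optimal in the worst case, up to logarithms. The proof rests on a restricted isometry property which holds simultaneously for all time-varying parameter paths.
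\end{abstract}

\section{Introduction}
We consider the recovery of $x_*\in\bR^n$ from a stream of observations
\begin{equation}\label{model}
y_{t+1}=\ip{\phi_t}{x_*}+\zeta_{t+1},\qquad t=0,1,\dots,
\end{equation}
by Stochastic Mirror Descent (SMD) \cite{NY,NJLS}, which makes one proximal step per observation. When the regressors $\phi_t$ are independent, the accuracy of SMD in the $\ell_1$ setup depends on $n$ only logarithmically. Its multistage versions recover a $\chi$-sparse vector from a number of observations nearly proportional to $\chi$ \cite{JKT,IBJP}.

For dependent data, the standard analysis compares the current iterate with the one computed $\bar s$ steps earlier, where $\bar s$ is so large that the data have forgotten their past \cite{DAJJ,AD}. Fort, Juditsky and Liang \cite{FJL} recently refined this analysis and applied it to high-dimensional time series. In their bounds the $O(1/\sqrt T)$ term is free of $\bar s$, the $O(1/T)$ term is multiplied by $\bar s$, and an intermediate term of order $(\bar s/T)^{2/3}$ appears. For worst-case Markov chains, a slowdown by the mixing time cannot be avoided \cite{NWBJN}.

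In the basic time series models, however, $\bar s$ grows with the size of the model. Take the delay line $\phi_t=[u_t;u_{t-1};\dots;u_{t-n+1}]$ fed with independent random signs. Each sign stays in the regressor for $n$ steps. The bounds of \cite{FJL} are then informative only for $T\gtrsim n$, and ask for order $n\chi$ observations to recover a $\chi$-sparse filter (see Section~\ref{sec:fir}). One is led to ask whether SMD can learn in a time much shorter than the forgetting time of its data.

A version of this question is old in adaptive filtering. The classical analysis of the Euclidean method (LMS) treats successive regressors as if they were independent \cite{Widrow}. Analyses which avoid this assumption include small-stepsize expansions \cite{Mazo} and long-filter approximations \cite{Butterweck,Rupp}. For non-Euclidean updates, Kivinen, Warmuth and Hassibi \cite{KWH} bound $\sum_t\ip{\phi_t}{x_t-x_*}^2$ for arbitrary data. Such a bound does not show that the iterates approach $x_*$, since $x_t-x_*$ might keep turning so as to stay nearly orthogonal to $\phi_t$. Shen, Zhang and Zhou \cite{SZZ} dispense with mixing, but need conditionally centered regressors, which excludes lags. Kowshik et al.\ \cite{KNJN} treat first-order autoregressions by replaying buffered data in reverse order.

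Much more is known for batch estimators, for which it suffices to control $\sum_t\ip{\phi_t}{w}^2$ uniformly over \emph{fixed} vectors $w$. See Krahmer, Mendelson and Rauhut \cite{KMR} for random convolutions, and \cite{BM,Kaz,YEF} for autoregressions. These results do not cover a vector that changes at every step in response to the same data.

We answer the question for regressors that form a stationary sub-Gaussian linear process.
\begin{itemize}
\item Theorem~\ref{th:smd} shows that, under martingale noise, SMD satisfies the bound known for independent data, in any proximal setup of quadratic growth. Dependence enters only through the admissible stepsize, by way of the constant $\cL_T$ in \eqref{LT}. For the delay line above, in the $\ell_1$ setup, $\cL_T$ is of order $\ln n$. The factor $n$ is thus replaced by logarithms, and there is no intermediate term. A second part of the theorem allows noise that is not a martingale difference.
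\item Proposition~\ref{pr:lower} shows that, in the Euclidean and $\ell_1$ setups, no estimator has a better worst-case dependence on $\cL_T$, up to logarithms.
\item Theorem~\ref{th:rip}, the main technical result, is a restricted isometry property for paths. It compares $\sum_t\ip{\phi_t}{v_t}^2$ with its population value for all sequences $(v_t)$ at once, at a cost proportional to the mean squared displacement of the sequence per unit of lag. We know of no earlier inequality of this kind.
\end{itemize}
The linear structure is a real restriction. Our results do not cover the general convex losses or the nonlinear features allowed in \cite{FJL}, so neither set of results contains the other. We have not optimized the powers of the logarithms.

\paragraph{Organization.} Section~\ref{sec:prob} states the problem and the assumptions. Section~\ref{sec:smd} contains the main results and their consequence for sparse recovery. Section~\ref{sec:appl} treats filters and autoregressions. The proofs of the results of Section~\ref{sec:smd} are in the appendices.

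\paragraph{Notation.} We fix a norm $\|\cdot\|$ on $\bR^n$, with dual norm $\|\cdot\|_*$, and write $\|x\|_\Sigma^2=x^\top\Sigma x$. For a random variable $U$, $\|U\|_{L^p}=(\bE|U|^p)^{1/p}$. Time intervals are sets of consecutive integers. The letters $C,c$ denote positive absolute constants that may change from line to line, and $a\lesssim b$ means $a\le Cb$. Spectral densities are normalized so that white noise of unit variance has density $1$.

\section{Stochastic Optimization Problem}\label{sec:prob}
We observe the pairs $(\phi_t,y_{t+1})$ in \eqref{model}. The parameter $x_*$ belongs to a known convex compact set $\X\subset\bR^n$ of $\|\cdot\|$-diameter at most $D$. On the regressors we assume the following.
\begin{description}
\item[A1.] For $t\in\bZ$, $\phi_t=\sum_i b_{t,i}u_i$. Here $i$ runs over a countable set, and the $b_{t,i}\in\bR^n$ are deterministic and square-summable in $i$. The scalar innovations $u_i$ are independent, with mean $0$ and variance $1$, and for some $K\ge1$ they satisfy $\Prob(|u_i|>s)\le2e^{-s^2/K^2}$ for all $s>0$. The matrix $\bE[\phi_s\phi_t^\top]$ depends only on $t-s$.
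\end{description}
With $\Sigma:=\bE[\phi_t\phi_t^\top]$, the problem to be solved is
\begin{equation}\label{prob}
\min_{x\in\X}\ \Big\{f(x):=\tfrac12\|x-x_*\|_\Sigma^2\Big\}.
\end{equation}
Its optimal value is $0$. Put $\xi_t:=\zeta_{t+1}\phi_t$. We use one of two assumptions on the noise.
\begin{description}
\item[N1.] There is a filtration $(\F_t)$ such that the initial point $x_0$ is $\F_0$-measurable, $\phi_t$ and $\zeta_t$ are $\F_t$-measurable, $\bE[\xi_t\mid\F_t]=0$ and $\bE\|\xi_t\|_*^2\le\varsigma^2$.
\item[N2.] For every finite time interval $I\subset[0,\infty)$, $\bE\|\sum_{t\in I}\xi_t\|_*^2\le\varsigma^2|I|$.
\end{description}
Let $(\psi_t)$ be the centered Gaussian process with the same covariances as $(\phi_t)$. Our measure of dependence is the \emph{spectral constant}
\begin{equation}\label{LT}
\cL_T:=\max_{z\in\bR^T,\ \|z\|_2\le1}\ \bE\Big\|\sum_{t=0}^{T-1}z_t\psi_t\Big\|_*^2 .
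\end{equation}

\paragraph{Remarks.}
\begin{enumerate}
\item Assumption A1 holds for every centered stationary Gaussian process and for moving averages of any order with sub-Gaussian innovations. It implies no rate of mixing, and not even ergodicity.
\item For uncorrelated regressors, $\cL_T=\bE\|\psi_0\|_*^2$. In general, let $M_j$ be the largest eigenvalue of the $T\times T$ covariance matrix of the $j$th coordinate of $(\phi_t)$. It is at most the supremum of the spectral density of that coordinate, if there is one. It is also at most $\sum_{|k|<T}|c_j(k)|$, where $c_j$ is the autocovariance. The $j$th coordinate of the sum in \eqref{LT} is Gaussian with variance at most $M_j$, so
\begin{equation}\label{Lbounds}
\cL_T\le\sum_jM_j\quad\text{if }\|\cdot\|=\|\cdot\|_2,\qquad
\cL_T\lesssim\ln(2n)\max_jM_j\quad\text{if }\|\cdot\|=\|\cdot\|_1 .
\end{equation}
These bounds do not involve the dependence between coordinates. In particular, they are unchanged if each coordinate is delayed by an arbitrary amount.
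\item Linearity cannot be replaced by conditions on covariances and marginal laws. Let $\phi_t=u_tg$, with independent random signs $u_t$ and a single independent $g\sim\mathcal N(0,I_n)$. This process has the covariances and the marginals of an i.i.d.\ Gaussian sequence, yet noiseless observations reveal only $\ip{g}{x_*}$.
\end{enumerate}

\section{Stochastic Mirror Descent}\label{sec:smd}
\subsection{The algorithm and its accuracy}
\paragraph{Proximal setup.} We use the setup of \cite{JKT,FJL}. The function $\vartheta:\bR^n\to\bR$ is continuously differentiable and $1$-strongly convex with respect to $\|\cdot\|$, and it has quadratic growth:
\[
0=\vartheta(0)\le\vartheta(x)\le\Theta\|x\|^2 .
\]
Necessarily $\Theta\ge\frac12$. One can take $\Theta=\frac12$ for the Euclidean norm and $\Theta\lesssim\ln(2n)$ for the $\ell_1$ norm \cite{NN}. We call these the Euclidean and $\ell_1$ setups. Given $x_0\in\X$, let
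\[
V(x,z):=\vartheta(z-x_0)-\vartheta(x-x_0)-\ip{\nabla\vartheta(x-x_0)}{z-x}.
\]

\paragraph{SMD algorithm.} With a constant stepsize $\gamma>0$, the recursion and its output are
\begin{equation}\label{smd}
G_t:=(\ip{\phi_t}{x_t}-y_{t+1})\phi_t,\qquad
x_{t+1}:=\argmin_{z\in\X}\{\gamma\ip{G_t}{z}+V(x_t,z)\},\qquad
\bar x_T:=\frac1T\sum_{t=0}^{T-1}x_t .
\end{equation}

\begin{theorem}\label{th:smd}
There is an absolute constant $C_0\ge1$ with the following property. Suppose that A1 holds and $T\ge2$. Let $x_0\in\X$, possibly random, satisfy $\bE\|x_0-x_*\|^2\le r_0^2$ with $0<r_0\le D$. For positive numbers $\cL\ge\cL_T$ and $\ell\ge\ln(2TD/r_0)$, put
\begin{equation}\label{Lambda}
\Lambda:=C_0K^4\Theta\cL\,\ell^6 .
\end{equation}
\begin{enumerate}
\item[(i)] Under N1, for every $\epsilon\in(0,1]$ and $\gamma\le\epsilon^2/\Lambda$,
\begin{equation}\label{main}
\bE f(\bar x_T)\le\frac1T\sum_{t=0}^{T-1}\bE f(x_t)\le(1+\epsilon)\Big(\frac{\Theta r_0^2}{2\gamma T}+\frac{\gamma\varsigma^2}{4}\Big).
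\end{equation}
In particular, for $\gamma=\min\{1/\Lambda,\ (r_0/\varsigma)\sqrt{2\Theta/T}\}$, with $r_0/0=\infty$,
\begin{equation}\label{tuned}
\bE f(\bar x_T)\le\frac{\Theta\Lambda r_0^2}{T}+\varsigma r_0\sqrt{\frac{2\Theta}{T}} .
\end{equation}
\item[(ii)] Under N2, for every $\gamma\le1/\Lambda$,
\[
\bE f(\bar x_T)\le\frac1T\sum_{t=0}^{T-1}\bE f(x_t)\lesssim\frac{\Theta r_0^2}{\gamma T}+\gamma\varsigma^2\ln^2(2T).
\]
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:smd}.

\paragraph{Remarks.} The expression in parentheses in \eqref{main} is what the usual analysis gives for independent regressors and small stepsizes, constants included. No characteristic of the dependence appears in it, nor in the second term of \eqref{tuned}. The initial point may depend on the regressors, which permits restarts without discarding data.

For a delay line whose input has spectral density at most $M$, the Euclidean stepsize condition is $\gamma\lesssim1/(K^4nM\ell^6)$. Up to logarithms, this is the scale suggested by the wave theory of long LMS filters \cite{Butterweck}. In the $\ell_1$ setup, $n$ is replaced by $\ln^2(2n)$.

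The next result shows that $\cL_T$ cannot be replaced by a characteristic of the marginal law of the regressors.

\begin{proposition}\label{pr:lower}
Let $M\ge2$ and $q\ge1$ be integers, $T=2qM$ and $n\ge4q$. There is a stationary Gaussian process with $\phi_t\sim\mathcal N(0,I_n)$ and $\cL_T=M\,\bE\|\phi_0\|_*^2$ for every norm, such that every estimator $\widehat x$ based on $T$ noiseless observations satisfies, for all $r>0$,
\[
\sup_{\|x_*\|_1\le r}\bE f(\widehat x)\ge\frac{Mr^2}{8T},\qquad\qquad
\sup_{\|x_*\|_2\le r}\bE f(\widehat x)\ge\frac{r^2}{4}.
\]
\end{proposition}
The proof is in Appendix~\ref{app:lower}. For the $\ell_1$ norm the first bound is at least $c\,\cL_Tr^2/(T\ln(2n))$. For the Euclidean norm and $n=4q$ the second equals $\cL_Tr^2/(8T)$. In both cases the first term of \eqref{tuned} is matched up to logarithms.

\subsection{Restricted isometry along paths}
A \emph{path} is a sequence $v=(v_t)_{t\in\bZ}$ in $\bR^n$ which vanishes outside $[0,T)$. Define
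\[
\widehat Q(v):=\sum_t\ip{\phi_t}{v_t}^2,\qquad Q(v):=\sum_t\|v_t\|_\Sigma^2,\qquad
[v]^2:=\sup_{m\ge1}\frac1m\sum_{t\in\bZ}\|v_{t+m}-v_t\|^2 .
\]
For a random path, let $[v]_{\bE}^2:=\sup_{m\ge1}\frac1m\sum_t\bE\|v_{t+m}-v_t\|^2$. A path equal to $w$ on $[0,T)$ has $[v]^2=2\|w\|^2$. A Euclidean random walk has $[v]_{\bE}^2$ of the order of its final mean squared displacement. So a diffusive path costs about as much as a single vector, although its length may be large.

\begin{theorem}\label{th:rip}
There is an absolute constant $C_1\ge2$ with the following property. Suppose that A1 holds and that $\|\cdot\|$ admits a proximal setup with constant $\Theta$. Let $T\ge2$, $\delta\in(0,1)$ and $\epsilon\in(0,1]$, let $\cL\ge\cL_T$ be positive, and put $\Lambda_0:=C_1K^4\Theta\cL\ln^6(2T/\delta)$.
\begin{enumerate}
\item[(i)] With probability at least $1-\delta$, all paths $v$ satisfy
\[
|\widehat Q(v)-Q(v)|\le\epsilon\,Q(v)+\frac{\Lambda_0}{\epsilon}[v]^2 .
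\]
\item[(ii)] Every random path with $\max_t\|v_t\|\le D$, however it depends on the regressors, satisfies
\[
\bE|\widehat Q(v)-Q(v)|\le\epsilon\,\bE Q(v)+\frac{\Lambda_0}{\epsilon}\big([v]_{\bE}^2+5\delta TD^2\big).
\]
\item[(iii)] For every $t$, $\bE\big[\|\phi_t\|_*^4\,\one\{\|\phi_t\|_*^2>\Lambda_0\}\big]\le\delta\Lambda_0^2$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:rip}.

\paragraph{Remarks.} Theorem~\ref{th:smd} uses this result twice. The regret inequality of SMD bounds $\widehat Q$ on the error path $x_t-x_*$. The upper bound on $\widehat Q$, applied to delayed copies of that path, shows that the path is diffusive. The lower bound then converts the regret into a bound on $Q$.

For constant paths and a delay line, part (i) is a restricted isometry property of the type proved in \cite{KMR}, with more logarithms. We borrow from \cite{KMR} the reduction to a decoupled chaos, and from \cite{RV,KMR} the device of bounding a supremum in terms of its own square root. The new difficulty is that a path can travel along the delay line and read the same innovations many times. This obstructs the usual covering argument in operator norm. We therefore never cover the set of paths. We split a path into dyadic time scales and, for each pair of scales, chain only over the \emph{coarser} coefficient. All finer scales are absorbed into a random seminorm, whose mean is controlled through stationarity by a periodogram.

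\subsection{Multistage SMD for sparse recovery}
Let ``sparse'' refer to the number of nonzero entries, the number of nonzero blocks, or the rank, and let $\|\cdot\|$ be the $\ell_1$, block $\ell_1/\ell_2$ or nuclear norm, respectively. In each case, the difference $z$ of two $\chi$-sparse points satisfies $\|z\|\le\sqrt{2\chi}\|z\|_2$. We assume:
\begin{description}
\item[S1.] The parameter $x_*$ is $\chi$-sparse and $\Sigma\succeq\varkappa I$, with $\chi\ge1$ and $\varkappa>0$ known.
\end{description}
Let $\sparse(x)$ be a measurably chosen $\chi$-sparse point of $\X$ closest to $x$ in $\|\cdot\|_2$. The following restart scheme is that of \cite{JKT,FJL}, with different stage lengths.

\paragraph{Algorithm.} The inputs are a deterministic $\widehat x_0\in\X$ with $\|\widehat x_0-x_*\|\le R\le D$, an accuracy $\upsilon\in(0,R/2]$, a budget $\cT$ and a bound $\cL\ge\cL_{\cT}$. Define $\Lambda$ by \eqref{Lambda} with $\ell=\ln(2\cT D/\upsilon)$, and put $k_*=\lceil2\log_2(R/\upsilon)\rceil$. For $k=0,\dots,k_*-1$:
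\begin{enumerate}
\item Set $r_k=2^{-k/2}R$ and $T_k=\big\lceil\max\{64\,\Theta\Lambda\chi/\varkappa,\ 2^{13}\Theta\varsigma^2\chi^2/(\varkappa r_k)^2\}\big\rceil$.
\item Run \eqref{smd} from $\widehat x_k$ on the next $T_k$ observations, with $\gamma=\min\{1/\Lambda,(r_k/\varsigma)\sqrt{2\Theta/T_k}\}$.
\item Put $\widehat x_{k+1}=\sparse(\bar x_{T_k})$.
\end{enumerate}
The output is $\widehat x:=\widehat x_{k_*}$.

\begin{proposition}\label{pr:sparse}
Suppose that A1, N1 and S1 hold, and that, for a large enough absolute constant $C$,
\begin{equation}\label{budget}
\cT\ge C\Big(\frac{\Theta\Lambda\chi}{\varkappa}\ln\frac R\upsilon+\frac{\Theta\varsigma^2\chi^2}{\varkappa^2\upsilon^2}\Big).
\end{equation}
Then the algorithm uses at most $\cT$ observations, and $\bE\|\widehat x-x_*\|^2\le\upsilon^2$.
\end{proposition}
The proof is in Appendix~\ref{app:sparse}.

\section{Application: Long Filters and High-order Autoregressions}\label{sec:appl}
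Throughout this section we use the $\ell_1$ setup and a deterministic initial point.

\subsection{Identification of a long filter}\label{sec:fir}
Let $\phi_t=[u_t;\dots;u_{t-n+1}]$, where the $u_t$ are independent random signs. Let the $\zeta_t$ be independent of each other and of the input, with mean zero and variance at most $\sigma^2$. Then A1 holds with $K=\sqrt2$ and $\Sigma=I$, and N1 holds with $\varsigma=\sigma$. Each coordinate of $(\phi_t)$ is white noise, so $\cL_T\lesssim\ln(2n)$ by \eqref{Lbounds}. Substituting in \eqref{tuned} and \eqref{budget} gives the following.

\begin{corollary}\label{cor:fir}
In this model, SMD with the stepsize of \eqref{tuned} satisfies
\[
\bE\|\bar x_T-x_*\|_2^2\lesssim\frac{r_0^2\ln^3(2n)\ln^6(2TD/r_0)}{T}+\sigma r_0\sqrt{\frac{\ln(2n)}{T}} .
\]
If $x_*$ is $\chi$-sparse, the multistage algorithm achieves $\bE\|\widehat x-x_*\|_1^2\le\upsilon^2$ whenever
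\[
\cT\ge C\big(\chi\ln^3(2n)\ln^7(2\cT D/\upsilon)+\sigma^2\chi^2\ln(2n)/\upsilon^2\big).
\]
\end{corollary}

For comparison, the forgetting condition of \cite[Section 4.1]{FJL} requires the entries of the matrix $\bE[\phi_{t+s}\phi_{t+s}^\top\mid\F_t]-\Sigma$ to be at most $\rho_s\mathsf N_t$ in absolute value. For $s\le n-2$ one of these entries is $u_tu_{t-1}=\pm1$, so $\rho_s\mathsf N_t\ge1$. For such $s$ the last term in the bound of \cite[Proposition 3.2]{FJL} is at least of order $r_0^2$. For $s\ge n-1$ the first term of that bound is at least of order $nr_0^2/T$, whatever the stepsize. Corollary~\ref{cor:fir}, in contrast, is informative when $T$ is polylogarithmic in $n$, at which time the first and last regressors still share almost all their innovations.

\subsection{Vector autoregressions of arbitrary order}
Let $\eta_t\in\bR^m$ be the stationary solution of
\[
\eta_{t+1}=\sum_{k=1}^dA_k\eta_{t+1-k}+u_{t+1},
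\]
where the entries of the vectors $u_t$ are i.i.d.\ and satisfy the conditions of A1. Suppose that $\mathcal A(z):=I-\sum_kA_kz^k$ is invertible for $|z|\le1$. Suppose also that, for $|z|=1$, the rows of $\mathcal A(z)^{-1}$ have Euclidean norm at most $\alpha$ and $\mathcal A(z)$ has spectral norm at most $\beta$. For instance, if $m=1$ and $\sum_k|A_k|\le1-\mu$, one can take $\alpha=1/\mu$ and $\beta=2$ for every $d$.

Let $x_*$ be a row of $[A_1,\dots,A_d]$, let $n=md$, and put $\phi_t=[\eta_t;\dots;\eta_{t-d+1}]$. Then \eqref{model}, A1 and N1 hold. The spectral density of $(\eta_t)$ is $\mathcal A^{-1}(\mathcal A^{-1})^*$. Its diagonal entries are at most $\alpha^2$ and its eigenvalues are at least $\beta^{-2}$. Hence $\Sigma\succeq\beta^{-2}I$ and $\cL_T\lesssim\alpha^2\ln(2n)$, and we can take $\varsigma^2=\bE\|\phi_t\|_\infty^2\lesssim K^2\alpha^2\ln(2n)$.

\begin{corollary}
In this model, if the row $x_*$ has at most $\chi$ nonzero entries, the multistage algorithm achieves $\bE\|\widehat x-x_*\|_1^2\le\upsilon^2$ from $\cT+d$ consecutive values of the series whenever
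\[
\cT\ge C\big(K^4\alpha^2\beta^2\chi\ln^3(2n)\ln^7(2\cT D/\upsilon)+K^2\alpha^2\beta^4\chi^2\ln^2(2n)/\upsilon^2\big).
\]
\end{corollary}
For given $\alpha$ and $\beta$, the order $d$ affects the number of iterations only through logarithms.

\subsection{Misspecification and long memory}
Let $(\phi_t,y_{t+1})$ be a centered stationary Gaussian process, and let $x_*\in\X$ give the best linear predictor of $y_{t+1}$ from $\phi_t$. Then $\bE\xi_t=0$, but the residual $\zeta_{t+1}$ may be correlated with past data, so N1 may fail. Suppose that the spectral densities of the coordinates of $\phi_t$ are at most $M$, and that of $\zeta_t$ is at most $M_\zeta$.

Each coordinate of $\sum_{t\in I}\xi_t$ is a centered form $\ip{Ag}{Bg}$ in a standard Gaussian vector $g$. Here $A$ has squared spectral norm at most $M_\zeta$, and $B$ has squared Frobenius norm at most $M|I|$. The variance of this form is at most $2MM_\zeta|I|$. By Gaussian hypercontractivity, its $L^p$ norm is at most $p-1$ times its $L^2$ norm for $p\ge2$. Taking $p=2+\ln n$ shows that N2 holds with $\varsigma^2\lesssim MM_\zeta\ln^2(2n)$. Theorem~\ref{th:smd}(ii), with a tuned stepsize, then gives the rate
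\[
Mr_0^2/T+r_0\sqrt{MM_\zeta/T}
\]
up to logarithms, with no smallness condition on the conditional bias of the oracle.

Finally, suppose that A1 and N1 hold and that the autocovariances satisfy $|c_j(k)|\le(1+|k|)^{-a}$ with $0<a<1$. Then $\cL_T\lesssim T^{1-a}\ln(2n)/(1-a)$. The first term of \eqref{tuned} is of order $T^{-a}$ up to logarithms, and the second term is unaffected.

\appendix
\section{Proofs of the accuracy bounds}
\subsection{Proof of Theorem \ref{th:smd}}\label{app:smd}
In part (ii) put $\epsilon=1$. Let $\eta=\epsilon/40$ and $\delta=r_0^2/(5TD^2)$, and let $\Lambda_0$ be as in Theorem~\ref{th:rip}. Since $\ln(2T/\delta)\le3\ell$, the choice $C_0=1600\cdot3^6C_1$ ensures that
\begin{equation}\label{small}
\gamma\Lambda_0\le\eta^2 .
\end{equation}
Write $\Delta_t=x_t-x_*$ and $a_t=\ip{\phi_t}{\Delta_t}$, so that $G_t=a_t\phi_t-\xi_t$. With sums over $0\le t<T$, define the finite quantities
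\[
S=\sum_t\bE\|\Delta_t\|_\Sigma^2,\qquad A=\sum_t\bE a_t^2,\qquad\Gamma=\frac\gamma2\sum_t\bE\|G_t\|_*^2,
\]
\[
X=\max_{0\le t\le T}\bE\|\Delta_t\|^2,\qquad W=\max_{1\le m<T}\frac1m\sum_{s=0}^{T-m-1}\bE\|x_{s+m}-x_s\|^2,\qquad B^2=W+2X+r_0^2 .
\]
By convexity, $\bE f(\bar x_T)\le T^{-1}\sum_t\bE f(x_t)=S/(2T)$, so it suffices to bound $S$.

\step{1} Call a random path \emph{admissible} if it has the form $v_t=\Delta_{t-k}\one\{t-k\in I\}$, where $k\ge0$ and both intervals $I$ and $I+k$ lie in $[0,T)$. For each $m$, at most $2m$ pairs $(t,t+m)$ have exactly one member in $I+k$. Hence every admissible path satisfies
\begin{equation}\label{adm}
\bE Q(v)\le S,\qquad[v]_{\bE}^2+5\delta TD^2\le B^2 .
\end{equation}
It also satisfies
\begin{equation}\label{noise}
\Big|\bE\sum_t\ip{\xi_t}{v_t}\Big|\le\nu B,\qquad
\nu:=\begin{cases}0&\text{under N1},\\ h\varsigma\sqrt T&\text{under N2},\end{cases}
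\end{equation}
where $h=\lceil\log_2T\rceil+1$. Under N1 this holds because $v_t$ is bounded and $\F_t$-measurable. Under N2, use the dyadic expansion $v_t=\sum_{J\ni t}d_J$ of Appendix~\ref{app:haar}. It gives $\sum_t\ip{\xi_t}{v_t}=\sum_J\ip{\sum_{t\in J\cap[0,T)}\xi_t}{d_J}$. By the Cauchy--Schwarz inequality and \eqref{haar}, the expectation of the absolute value of this sum is at most $(hT\varsigma^2)^{1/2}(h[v]_{\bE}^2)^{1/2}$.

\step{2} The optimality condition in \eqref{smd} and the strong convexity of $\vartheta$ give the standard inequality \cite[Lemma 2.1]{NJLS}
\begin{equation}\label{onestep}
V(x_{t+1},x)\le V(x_t,x)-\gamma\ip{G_t}{x_t-x}+\tfrac{\gamma^2}{2}\|G_t\|_*^2\qquad\text{for all }x\in\X .
\end{equation}
Take $x=x_*$ and sum over $t<t_0$, for any $t_0\le T$. Use $V(x_0,x_*)\le\Theta\|\Delta_0\|^2$, $V(x,z)\ge\frac12\|x-z\|^2$ and \eqref{noise}. This yields
\begin{equation}\label{Y}
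\max\Big\{A,\ \frac{X}{2\gamma}\Big\}\le Y:=\frac{\Theta r_0^2}{\gamma}+\Gamma+\nu B .
\end{equation}
Next, $\|G_t\|_*^2\le(1+\eta)\|\xi_t\|_*^2+\frac2\eta a_t^2\|\phi_t\|_*^2$. Since $|a_t|\le D\|\phi_t\|_*$, Theorem~\ref{th:rip}(iii) gives
\[
\sum_t\bE\big[a_t^2\|\phi_t\|_*^2\big]\le\Lambda_0A+\delta TD^2\Lambda_0^2\le\Lambda_0(A+r_0^2/\gamma).
\]
By \eqref{small}, $\Gamma\le(1+\eta)\gamma\varsigma^2T/2+\eta A+\eta r_0^2/\gamma$. As $A\le Y$ and $\Theta\ge\frac12$, we obtain
\begin{equation}\label{Y0}
(1-\eta)Y\le(1+2\eta)Y_0+\nu B,\qquad Y_0:=\frac{\Theta r_0^2}{\gamma}+\frac{\gamma\varsigma^2T}{2}.
\end{equation}

\step{3} We show that the iterates are diffusive. As in analyses of the last iterate \cite{SZ}, we use an earlier iterate as the comparator. Fix $1\le m<T$ and $0\le s<T-m$. Take $x=x_s$ in \eqref{onestep} and sum over $s\le t<s+m$. Since $-a_t(a_t-\ip{\phi_t}{\Delta_s})\le\frac14\ip{\phi_t}{\Delta_s}^2$,
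\[
\frac{\|x_{s+m}-x_s\|^2}{2\gamma}\le\sum_{k=0}^{m-1}\Big(\tfrac14\ip{\phi_{s+k}}{\Delta_s}^2+\ip{\xi_{s+k}}{\Delta_{s+k}-\Delta_s}+\tfrac\gamma2\|G_{s+k}\|_*^2\Big).
\]
For $0\le k<m$ let $I_k=[k,T-m+k)$, and define the admissible paths
\[
v^k_t=\Delta_{t-k}\one\{t\in I_k\},\qquad w^k_t=\Delta_t\one\{t\in I_k\}.
\]
Summing over $s$ and dividing by $m$ gives
\[
\frac1{2\gamma m}\sum_{s=0}^{T-m-1}\bE\|x_{s+m}-x_s\|^2\le\frac1m\sum_{k=0}^{m-1}\bE\Big[\tfrac14\widehat Q(v^k)+\sum_t\ip{\xi_t}{w^k_t-v^k_t}\Big]+\Gamma .
\]
Theorem~\ref{th:rip}(ii) with accuracy parameter $1$, together with \eqref{adm}, gives $\bE\widehat Q(v^k)\le2S+\Lambda_0B^2$. Therefore
\[
W/\gamma\le S+\tfrac12\Lambda_0B^2+4\nu B+2\Gamma .
\]
By \eqref{Y}, $2X/\gamma\le4Y$ and $4\nu B+2\Gamma+r_0^2/\gamma\le4Y$. Hence $B^2/\gamma\le S+\frac12\Lambda_0B^2+8Y$. Since $\gamma\Lambda_0\le1$,
\begin{equation}\label{diff}
B^2\le\gamma(2S+16Y).
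\end{equation}

\step{4} Apply Theorem~\ref{th:rip}(ii), with accuracy parameter $\eta$, to the path $\Delta_t\one\{0\le t<T\}$. By \eqref{small}, \eqref{Y} and \eqref{diff},
\[
S\le A+\eta S+\frac{\Lambda_0}{\eta}B^2\le Y+3\eta S+16\eta Y,\qquad\text{so that}\qquad S\le\frac{1+16\eta}{1-3\eta}\,Y .
\]
Under N1 we have $\nu=0$, and \eqref{Y0} gives
\[
S\le\frac{(1+16\eta)(1+2\eta)}{(1-3\eta)(1-\eta)}\,Y_0\le e^{23\eta}Y_0\le(1+\epsilon)Y_0 .
\]
This is \eqref{main}. Substituting $\epsilon=1$ and the stated stepsize gives \eqref{tuned}.

Under N2 we have $S\le2Y$, so $B^2\le20\gamma Y$ and $\nu B\le\frac12Y+10\gamma\nu^2$. Then \eqref{Y0} gives $Y\lesssim Y_0+\gamma\nu^2$, which proves (ii).\qed

\subsection{Proof of Proposition \ref{pr:lower}}\label{app:lower}
Let $g_k,g_k'$, $1\le k\le q$, be independent $\mathcal N(0,I_n)$ vectors, and put
\[
\phi_t=q^{-1/2}\sum_{k=1}^q\big(g_k\cos(2\pi kt/T)+g_k'\sin(2\pi kt/T)\big).
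\]
This process is stationary, and $\phi_t\sim\mathcal N(0,I_n)$. Since $q<T/2$, the $2q$ trigonometric sequences are orthogonal in $\bR^T$, each with squared norm $T/2$. Hence $\sum_tz_t\phi_t\sim\mathcal N(0,s_z^2I_n)$, where the maximum of $s_z^2$ over unit vectors $z$ is $T/(2q)=M$. This gives the value of $\cL_T$.

Let $E_0$ be the span of the first $4q$ coordinate vectors. Draw $x_*$ uniformly from the Euclidean sphere of radius $\varrho$ in $E_0$, independently of the regressors. The observations depend on $x_*$ only through its orthogonal projection $\Pi x_*$ on a $2q$-dimensional subspace of $E_0$ determined by the regressors. Given the regressors and $\Pi x_*$, the vector $x_*-\Pi x_*$ is symmetric. Thus
\[
\bE f(\widehat x)\ge\tfrac12\bE\|x_*-\Pi x_*\|_2^2=\varrho^2/4 .
\]
Take $\varrho=r$ for the second bound. For the first take $\varrho^2=r^2/(4q)=Mr^2/(2T)$, which ensures $\|x_*\|_1\le r$.\qed

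\subsection{Proof of Proposition \ref{pr:sparse}}\label{app:sparse}
For $x\in\X$ we have $\|\sparse(x)-x_*\|_2\le2\|x-x_*\|_2$, and so
\[
\|\sparse(x)-x_*\|^2\le8\chi\|x-x_*\|_2^2\le16\chi f(x)/\varkappa .
\]
A nonzero $\chi$-sparse $z$ satisfies $\varkappa\|z\|_2^2\le\|z\|_\Sigma^2\le\cL\|z\|^2\le2\chi\cL\|z\|_2^2$. Hence $64\,\Theta\Lambda\chi/\varkappa\ge2$. So $T_k\ge2$, and rounding at most doubles $T_k$. Since $r_k>\upsilon$ for $k<k_*$, summing a geometric series shows that $\sum_kT_k\le\cT$ under \eqref{budget}.

Assumptions A1 and N1 and the constants $\cL_T$ are invariant under time shifts. Suppose that $\bE\|\widehat x_k-x_*\|^2\le r_k^2$. Then \eqref{tuned} applies to stage $k$, and each of its two terms is at most $\varkappa r_k^2/(64\chi)$. It follows that $\bE\|\widehat x_{k+1}-x_*\|^2\le r_k^2/2=r_{k+1}^2$. Induction completes the proof.\qed

\section{Proof of Theorem \ref{th:rip}}\label{app:rip}
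Let $N=2^H$ be the power of two in $[T,2T)$, and put $h=H+1$ and $L=2\cL$. Splitting $z$ in \eqref{LT} into two blocks and using stationarity gives $\cL_N\le2\cL_T\le L$. In this appendix, paths may be supported anywhere in $[0,N)$.

\subsection{Preliminaries}\label{app:haar}
\paragraph{Dyadic expansion.} Let $\cD$ be the family of dyadic subintervals of $[0,N)$, and let $\bar v_J$ be the mean of the path $v$ over $J$. Put $d_J=\bar v_J-\bar v_{J^+}$, where $J^+$ is the parent of $J$, and $d_J=\bar v_J$ for $J=[0,N)$. Then
\[
v_t=\sum_{J\ni t}d_J,\qquad Q(v)=\sum_{J\in\cD}|J|\,\|d_J\|_\Sigma^2 .
\]
The second identity holds because the layers $v^{(j)}=\sum_{|J|=2^j}d_J\one_J$, $0\le j\le H$, are orthogonal for the quadratic form $Q$. The truncation $v^{(\le j)}=\sum_{i\le j}v^{(i)}$ has coefficients $d_J\one\{|J|\le2^j\}$.

If $J$ and $J'$ are left and right siblings of length $m$, then $d_J=-d_{J'}=\frac1{2m}\sum_{t\in J}(v_t-v_{t+m})$. Also $\|d_{[0,N)}\|^2\le\frac1N\sum_t\|v_t\|^2=\frac1{2N}\sum_{t\in\bZ}\|v_{t+N}-v_t\|^2$. By Jensen's inequality,
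\begin{equation}\label{haar}
|v|^2:=\sum_{J\in\cD}\|d_J\|^2\le\sum_{j=0}^H2^{-j}\sum_{t\in\bZ}\|v_{t+2^j}-v_t\|^2 .
\end{equation}
Thus $|v|^2\le h[v]^2$, and $\bE|v|^2\le h[v]_{\bE}^2$ for random paths.

\paragraph{Standard inequalities.} Below, $\mathsf n$ is any seminorm on a finite-dimensional space, $b_i$ and $b_{ij}$ are finitely many vectors of that space, and $p\ge1$.
\begin{description}
\item[(G)] \emph{Gaussian concentration} \cite[Theorem 5.5]{BLM}. An $s$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\bE e^{\tau(F-\bE F)}\le e^{\tau^2s^2/2}$ for all $\tau$. Consequently $\|F-\bE F\|_{L^p}\le Cs\sqrt p$, and for $k$ such functions $\bE\max_iF_i\le\max_i\bE F_i+s\sqrt{2\ln k}$. Also, $\|\mathsf n(U)\|_{L^p}\le C\sqrt p\,\|\mathsf n(U)\|_{L^2}$ for a centered Gaussian vector $U$.
\item[(T)] \emph{Symmetrization and tail comparison} \cite[Lemmas 4.6 and 6.3]{LT}. Let the $\alpha_i$ be independent and centered, and let the $\beta_i$ be independent and symmetric. If $\kappa\ge1$ and $\Prob(|\alpha_i|>s)\le\kappa\,\Prob(|\beta_i|>s)$ for all $i$ and $s>0$, then $\|\mathsf n(\sum_i\alpha_ib_i)\|_{L^p}\le2\kappa\|\mathsf n(\sum_i\beta_ib_i)\|_{L^p}$.
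\item[(D)] \emph{Decoupling} \cite[Theorem 8.11]{FR}. If the $\alpha_i$ are independent and centered, and $(\alpha_i')$ is an independent copy, then $\|\mathsf n(\sum_{i\ne j}\alpha_i\alpha_jb_{ij})\|_{L^p}\le4\|\mathsf n(\sum_{i,j}\alpha_i\alpha'_jb_{ij})\|_{L^p}$.
\end{description}
The conjugate function $\vartheta^*$ satisfies $\vartheta^*(0)=0$, $\vartheta^*\ge\|\cdot\|_*^2/(4\Theta)$ and
\begin{equation}\label{smooth}
\vartheta^*(\theta+b)\le\vartheta^*(\theta)+\ip{b}{\nabla\vartheta^*(\theta)}+\tfrac12\|b\|_*^2 .
\end{equation}
Adding terms one at a time shows that, for independent standard Gaussian $g_i$ and $b_i\in\bR^n$,
\begin{equation}\label{type}
\bE\Big\|\sum_ig_ib_i\Big\|_*^2\le2\Theta\sum_i\|b_i\|_*^2 .
\end{equation}

\subsection{Two consequences of stationarity}
Define the largest dyadic periodogram
\[
P:=\max_{I\in\cD}\ \max_{\omega,\alpha\in[0,2\pi]}\ \frac1{|I|}\Big\|\sum_{t\in I}\cos(\omega t+\alpha)\psi_t\Big\|_*^2 .
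\]
Let $(\psi'_t)$ be an independent copy of $(\psi_t)$, and let $\bE'$ denote expectation with respect to it.

\begin{lemma}\label{lem:per}
For $p\ge h$ we have $\|\sqrt P\|_{L^{2p}}\le C\sqrt{pL}$. Moreover, for all $I\in\cD$ and $w\in\bR^n$,
\[
\bE'\Big\|\sum_{t\in I}\ip{\psi'_t}{w}\psi_t\Big\|_*^2\le4\Theta P\,|I|\,\|w\|_\Sigma^2 .
\]
\end{lemma}
\begin{proof}
Rounding $\omega$ and $\alpha$ to a grid of mesh $N^{-2}$ changes each cosine by at most $1/N$. It therefore changes the norm of the sum by at most $\max_{0\le t<N}\|\psi_t\|_*$. So $\sqrt P$ is at most twice a maximum of at most $CN^5$ variables of the form $\|\sum_tz_t\psi_t\|_*$ with $\|z\|_2\le1$. By (G), each has $L^{2p}$ norm at most $C\sqrt{pL}$. Since $(CN^5)^{1/(2p)}\lesssim1$, the first claim follows.

By Herglotz's theorem, the autocovariance of $\ip{\psi'_t}{w}$ at lag $k$ is $\int\cos(k\omega)\mu(d\omega)$, where $\mu$ has total mass $\|w\|_\Sigma^2$. Only finitely many lags matter, so by Carath\'eodory's theorem we may take $\mu=\sum_j\mu_j\delta_{\omega_j}$ with finite support. On $I$, the process then has the law of $\sum_j\sqrt{\mu_j}\,(g_j\cos\omega_jt+g'_j\sin\omega_jt)$, with independent standard Gaussian $g_j,g_j'$. By \eqref{type}, the expectation in question is at most $2\Theta\sum_j\mu_j\cdot2|I|P$.
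\end{proof}

Next consider the seminorm
\[
\sfs(w):=\max_{\|z\|_2\le1}\Big\|\sum_{t=0}^{N-1}z_t\ip{\psi_t}{w}\Big\|_{L^2},\qquad\text{which satisfies}\quad\sfs(w)\le\sqrt L\,\|w\| .
\]

\begin{lemma}\label{lem:ent}
Let $0<\varrho\le1$. If a subset of $\{\|w\|\le1\}$ has pairwise $\sfs$-distances larger than $\varrho\sqrt L$, then the logarithm of its cardinality is at most $C\Theta h/\varrho^2$.
\end{lemma}
\begin{proof}
\step{1} We first reduce $\sfs$ to a maximum of $2N$ Euclidean seminorms, by Gallagher's large sieve argument \cite{Gal}. Let $\omega_k=2\pi k/N$ for $0\le k<N$. Let $Z_1,\dots,Z_{2N}$ be the Gaussian vectors $N^{-1/2}\sum_t\cos(\omega_kt)\psi_t$ and $N^{-1/2}\sum_t\sin(\omega_kt)\psi_t$, with sums over $[0,N)$. They satisfy $\bE\|Z_j\|_*^2\le L$. Put $\sft(w)=\max_j\|\ip{Z_j}{w}\|_{L^2}$. We claim that $\sfs\le9\sft$.

Let $\mu$ be the spectral measure of $\ip{\psi_t}{w}$ on the circle. For $z\in\mathbf C^N$ we have
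\[
\bE\Big|\sum_tz_t\ip{\psi_t}{w}\Big|^2=\int|\hat z|^2d\mu,\qquad\hat z(\omega):=\sum_tz_te^{i\omega t}.
\]
For $z_t=N^{-1/2}e^{-i\omega_kt}$, one has $|\hat z|^2\ge4N/\pi^2$ on the arc $\mathsf A_k=\{|\omega-\omega_k|\le\pi/N\}$, while the left-hand side is at most $2\sft(w)^2$. Therefore $\mu(\mathsf A_k)\le5\sft(w)^2/N$.

Now let $z$ be any unit vector and $F=|\hat z|^2$. Then $\max_{\mathsf A_k}F\le\frac N{2\pi}\int_{\mathsf A_k}F+\int_{\mathsf A_k}|F'|$. By Parseval's identity and the Cauchy--Schwarz inequality, $\int F=2\pi$ and $\int|F'|\le4\pi N$. Hence $\sum_k\max_{\mathsf A_k}F\le14N$ and $\int F\,d\mu\le70\,\sft(w)^2$. This proves the claim.

\step{2} We use a randomized version of Zhang's method \cite{Zhang} for deriving covering numbers from mistake bounds. Put $\beta=\varrho\sqrt L/18$. The given points have pairwise $\sft$-distances larger than $2\beta$. Draw independent copies $(Z^{(i)}_j)_j$, $i\ge0$, of the family $(Z_j)_j$.

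For a target $w$ with $\|w\|\le1$, run the following procedure from $\theta_0=0$. Let $w_i=\nabla\vartheta^*(\theta_i)$, and stop if $\sft(w-w_i)\le\beta$. Otherwise let $j$ be the first index attaining the maximum in $\sft(w-w_i)$, and put
\[
\theta_{i+1}=\theta_i\pm\kappa Z_j^{(i)},\qquad\kappa=\sqrt{2/\pi}\,\beta/L,
\]
with the sign of $\ip{Z_j^{(i)}}{w-w_i}$.

The potential $\vartheta(w)+\vartheta^*(\theta_i)-\ip{\theta_i}{w}$ is nonnegative, and initially at most $\Theta$. The vector $Z_j^{(i)}$ is fresh, so given the past $\ip{Z_j^{(i)}}{w-w_i}$ is centered Gaussian with standard deviation larger than $\beta$. By \eqref{smooth}, each step lowers the potential in conditional expectation by at least
\[
\kappa\sqrt{2/\pi}\,\beta-\kappa^2L/2=\beta^2/(\pi L).
\]
The expected number of steps is thus at most $\pi\Theta L/\beta^2$. With probability at least $\frac12$, the procedure stops within $k_0=\lceil2\pi\Theta L/\beta^2\rceil\lesssim\Theta/\varrho^2$ steps.

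Given the draws, at most $(4N+1)^{k_0}$ points can be reached within $k_0$ steps, over all targets. Each is within $\sft$-distance $\beta$ of at most one of the given points. Taking expectations shows that there are at most $2(4N+1)^{k_0}$ given points.
\end{proof}

\subsection{Chaining over a single vector}
For $J\in\cD$ write $\Psi_Jw=(\ip{\psi_t}{w})_{t\in J}$, and define $\Psi'_Jw$ from $\psi'$ in the same way.

\begin{lemma}\label{lem:chain}
Let $\mathsf q$ be a deterministic seminorm on $\bR^J$ with $\mathsf q\le\|\cdot\|_2$, and let $\cW$ be a nonempty subset of $\{\|w\|\le r\}$. Then for $p\ge1$,
\[
\Big\|\sup_{w\in\cW}\mathsf q(\Psi_Jw)\Big\|_{L^p}\lesssim h\sup_{w\in\cW}\bE\,\mathsf q(\Psi_Jw)+r\sqrt{L(\Theta h^3+p)} .
\]
\end{lemma}
\begin{proof}
By scaling, let $r=1$. Write $(\psi_t)_{0\le t<N}$ as a linear image of a standard Gaussian vector. As a function of that vector, $\mathsf q(\Psi_Jw)$ is $\sfs(w)$-Lipschitz. The supremum is therefore $\sqrt L$-Lipschitz, and by (G) it suffices to bound its expectation. Let $\mathsf m=\sup_{\cW}\bE\,\mathsf q(\Psi_Jw)$.

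For $0\le k\le H$, let $\cW_k$ be a maximal subset of $\cW$ with pairwise $\sfs$-distances larger than $2^{-k}\sqrt L$. By Lemma~\ref{lem:ent}, $\ln|\cW_k|\lesssim\Theta h4^k$. For $w\in\cW$ let $w_k$ be an $\sfs$-nearest point of $\cW_k$, and put $w_{-1}=0$. The differences $w_k-w_{k-1}$ take at most $\exp(C\Theta h4^k)$ values. Each of them satisfies
\[
\sfs(w_k-w_{k-1})\le3\cdot2^{-k}\sqrt L,\qquad\bE\,\mathsf q(\Psi_J(w_k-w_{k-1}))\le2\mathsf m .
\]
By (G), each of the $h$ levels contributes at most $2\mathsf m+C\sqrt{\Theta Lh}$ to the expected supremum.

The remainder $w-w_H$ lies in $\mathcal U=\{u:\|u\|\le2,\ \sfs(u)\le\sqrt L/N\}$. Let $\mathcal Z$ be a $\frac12$-net of the unit sphere of $\bR^J$ with $|\mathcal Z|\le5^N$. Then
\[
\sup_{u\in\mathcal U}\mathsf q(\Psi_Ju)\le\sup_{u\in\mathcal U}\|\Psi_Ju\|_2\le2\max_{z\in\mathcal Z}\ \sup_{u\in\mathcal U}\Big\langle\sum_{t\in J}z_t\psi_t,u\Big\rangle .
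\]
For each $z$, the inner supremum has mean at most $2\sqrt L$ and is $(\sqrt L/N)$-Lipschitz. By (G), the remainder contributes at most $C\sqrt L$.
\end{proof}

\subsection{Reduction to a Gaussian bilinear form}
Fix $\lambda>0$ and let $\cV=\{v:Q(v)+\lambda|v|^2\le1\}$. This set of paths is bounded, and it is stable under the truncations $v\mapsto v^{(\le j)}$. Put
\[
\mathsf Z:=\sup_{v\in\cV}|\widehat Q(v)-Q(v)|,\qquad\mathsf Z':=\sup_{v\in\cV}\Big|\sum_t\ip{\psi_t}{v_t}\ip{\psi'_t}{v_t}\Big| .
\]
Both variables have finite moments of all orders.

\begin{lemma}\label{lem:dec}
For $p\ge1$ we have $\|\mathsf Z\|_{L^p}\le CK^2\|\mathsf Z'\|_{L^p}$ and $\big\|\,\|\phi_t\|_*\big\|_{L^p}\le CK\sqrt{p\cL}$.
\end{lemma}
\begin{proof}
Consider first finitely many innovations $u=(u_i)$. Let $g,g'$ be independent standard Gaussian vectors of the same length. We have $\Prob(|g_i|>s)\ge ce^{-s^2}$, and hence $\Prob(|g_ig_i'|>s)\ge c^2e^{-2s}$. It follows that
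\[
\Prob(|u_i|>s)\le C\,\Prob(K|g_i|>s),\qquad\Prob(|u_i^2-1|>s)\le C\,\Prob(2K^2|g_ig'_i|>s).
\]
By (T), the $L^p$ norm of any seminorm of $u$ is at most $CK$ times that of the same seminorm of $g$.

Let $\mathsf n$ be a seminorm on square matrices. For the off-diagonal part of $uu^\top-I$, apply (D), and then the preceding comparison to each factor in turn. For the diagonal part, (T) gives a comparison with $\mathrm{diag}(g_ig_i')$. This matrix is the average of $(\mathsf Sg)(\mathsf Sg')^\top$ over diagonal sign matrices $\mathsf S$, and each of these has the law of $g(g')^\top$. Altogether,
\[
\|\mathsf n(uu^\top-I)\|_{L^p}\le CK^2\|\mathsf n(g(g')^\top)\|_{L^p}.
\]
Apply this to $\mathsf n(U)=\sup_{v\in\cV}|\sum_{i,j}U_{ij}\sum_t\ip{b_{t,i}}{v_t}\ip{b_{t,j}}{v_t}|$, and let the finite index set increase while $\cV$ is kept fixed. The series for $\phi_t$, $\psi_t$ and $\psi_t'$ converge in every $L^p$, and $\cV$ is bounded. So the first claim follows in the limit. The second follows in the same way from the linear comparison and (G).
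\end{proof}

\begin{lemma}\label{lem:key}
If $p\ge h$ and $\tau:=(\Theta\cL h^4p/\lambda)^{1/2}\le1$, then $\|\mathsf Z'\|_{L^p}\le C\tau$.
\end{lemma}
\begin{proof}
\step{1} For $J\in\cD$, define a seminorm on $\bR^J$ which depends on $\psi$ but not on $\psi'$:
\[
\mathsf q_J(y):=\inf_{y=y'+y''}\bigg\{\|y'\|_2+\Big(\frac1\lambda\sum_{I\in\cD,\,I\subset J}\Big\|\sum_{t\in I}y''_t\psi_t\Big\|_*^2\Big)^{1/2}\bigg\}.
\]
Clearly $\mathsf q_J\le\|\cdot\|_2$. Let $(c_I)$ be any vectors indexed by the dyadic intervals $I\subset J$, and put $w_t=\sum_{I:\,t\in I\subset J}c_I$. Apply the Cauchy--Schwarz inequality over $t$ to the part $y'$, and over $I$ to the part $y''$. This gives
\begin{equation}\label{dual}
\Big|\sum_{t\in J}y_t\ip{\psi_t}{w_t}\Big|\le\mathsf q_J(y)\Big(\sum_{t\in J}\ip{\psi_t}{w_t}^2+\lambda\sum_{I\subset J}\|c_I\|^2\Big)^{1/2}.
\end{equation}

\step{2} Let
\[
\cW_J=\{w\in\bR^n:|J|\,\|w\|_\Sigma^2+\lambda\|w\|^2\le1\},\qquad\rho=\max_{J\in\cD}\ \sup_{w\in\cW_J}\mathsf q_J(\Psi'_Jw).
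\]
Take $y'=0$ in the definition of $\mathsf q_J$. Lemma~\ref{lem:per} and $\sum_{I\subset J}|I|\le h|J|$ show that, for every realization of $\psi$ and every $w\in\cW_J$,
\[
\bE'\,\mathsf q_J(\Psi'_Jw)^2\le4\Theta Ph/\lambda .
\]
Conditionally on $\psi$, apply Lemma~\ref{lem:chain} to $\psi'$, with exponent $2p$ and $r=\lambda^{-1/2}$. Then integrate over $\psi$ using Lemma~\ref{lem:per}. Since $|\cD|^{1/(2p)}\le\sqrt2$, we obtain
\begin{equation}\label{rho}
\|\rho\|_{L^{2p}}\lesssim h\sqrt{\frac{\Theta h}{\lambda}}\,\|\sqrt P\|_{L^{2p}}+\sqrt{\frac{L(\Theta h^3+p)}{\lambda}}\lesssim\frac{\tau}{\sqrt h}.
\end{equation}

\step{3} Let $v\in\cV$. Split the bilinear form according to which factor carries the coarser scale:
\[
\sum_t\ip{\psi_t}{v_t}\ip{\psi'_t}{v_t}=\sum_{j=0}^H\sum_t\ip{\psi_t}{v^{(\le j)}_t}\ip{\psi'_t}{v^{(j)}_t}+\sum_{j=1}^H\sum_t\ip{\psi'_t}{v^{(\le j-1)}_t}\ip{\psi_t}{v^{(j)}_t}.
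\]
On an interval $J\in\cD$ of length $2^j$, the layer $v^{(j)}$ is the constant vector $d_J$. Apply \eqref{dual} with $y=\Psi'_Jd_J$ and $c_I=d_I$. The absolute value of the first double sum is then at most
\[
\rho\sum_{j=0}^H\sum_{|J|=2^j}\big(|J|\,\|d_J\|_\Sigma^2+\lambda\|d_J\|^2\big)^{1/2}\Big(\sum_{t\in J}\ip{\psi_t}{v_t^{(\le j)}}^2+\lambda\sum_{I\subset J}\|d_I\|^2\Big)^{1/2}.
\]
The squares of the first factors sum to $Q(v)+\lambda|v|^2\le1$. Put $\mathsf U:=\sup_{w\in\cV}\sum_t\ip{\psi_t}{w_t}^2$. For each $j$, the squares of the second factors sum to at most $\mathsf U+1$, because $v^{(\le j)}\in\cV$. So the first double sum is at most $\rho\sqrt{h(\mathsf U+1)}$ in absolute value.

The second double sum is bounded in the same way, with $\psi$ and $\psi'$ exchanged and with $c_J=0$. By H\"older's inequality and \eqref{rho},
\[
\|\mathsf Z'\|_{L^p}\le2\sqrt h\,\|\rho\|_{L^{2p}}\,(1+\|\mathsf U\|_{L^p})^{1/2}\le C\tau\,(1+\|\mathsf U\|_{L^p})^{1/2}.
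\]
Lemma~\ref{lem:dec}, applied to the Gaussian process $\psi$ itself, gives $\|\mathsf U\|_{L^p}\le1+C\|\mathsf Z'\|_{L^p}$. Thus $\|\mathsf Z'\|_{L^p}^2\le C\tau^2(1+\|\mathsf Z'\|_{L^p})$. Since this norm is finite and $\tau\le1$, the lemma follows.
\end{proof}

\subsection{Conclusion of the proof}
Take $p=h+\ln(1/\delta)$, so that $2\le h\le p\lesssim\ln(2T/\delta)$. Take $\lambda=C_2K^4\Theta\cL h^4p/\epsilon^2$. By Lemmas~\ref{lem:dec} and~\ref{lem:key}, $\|\mathsf Z\|_{L^p}\le\epsilon/e$ if the absolute constant $C_2$ is large enough. Hence
\[
\Prob(\mathsf Z>\epsilon)\le e^{-p}\le\delta,\qquad\bE[\mathsf Z\one\{\mathsf Z>\epsilon\}]\le\epsilon\,\bE(\mathsf Z/\epsilon)^p\le\epsilon\delta .
\]
If $C_1$ is large enough, then $\epsilon\lambda h\le\Lambda_0/\epsilon$ and $\cL\le\Lambda_0$. By homogeneity, every path satisfies
\[
|\widehat Q(v)-Q(v)|\le\mathsf Z\,\big(Q(v)+\lambda|v|^2\big).
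\]
Part (i) now follows from $|v|^2\le h[v]^2$.

For (ii), note that $Q(v)\le T\cL D^2$ and $|v|^2\le h[v]^2\le4hTD^2$. Splitting according to whether $\mathsf Z\le\epsilon$, we get
\[
\bE|\widehat Q(v)-Q(v)|\le\epsilon\,\bE Q(v)+\epsilon\lambda h[v]_{\bE}^2+\epsilon\delta(\cL+4\lambda h)TD^2 ,
\]
which implies (ii).

Finally, Lemma~\ref{lem:dec} gives $\big\|\,\|\phi_t\|_*^2\big\|_{L^p}\le CK^2p\cL\le\Lambda_0/e$ if $C_1$ is large enough. Since $p\ge2$, the expectation in (iii) is at most $\Lambda_0^2\,\bE(\|\phi_t\|_*^2/\Lambda_0)^p\le\delta\Lambda_0^2$.\qed

\end{document}
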